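\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\rank}{rank}

\title{One exchange argument bounds greedy and random local search\\ by vertex cover number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local search climbs a fitness landscape by flipping one Boolean variable at a time.
How long can the climb last when the valued constraints on its $n$ variables have a vertex cover of size $k<n$?
\citet{K26} showed that greedy local search takes at most $2^{2k}(n-k+1)$ steps, and that random uphill local search takes at most $2^k n(n-k)$ steps in expectation.
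I derive both theorems from one short lemma, whose proof adds a single element to a set.
The argument needs no sorting of weights, no induction, and no separate count of the flips inside the cover.
It also improves the greedy bound to $2^k(n-k+1)-1$, which matches Kaznatcheev's lower bound up to an absolute constant factor.
\end{abstract}

\section{Introduction}

A combinatorial optimization problem on a set $V$ of $n$ Boolean variables asks for an assignment that maximizes a \emph{fitness function} $f:\{0,1\}^V\to\mathbb{Z}$.
Declaring two assignments \emph{adjacent} when they differ in one variable turns $f$ into a \emph{fitness landscape}.
An assignment with no fitter neighbor is a \emph{local peak}.
Finding one is PLS-complete even for quadratic $f$ \citep{JPY88,SY91}, so it is natural to look for structure that makes local peaks easy to reach.

Strict local search follows an \emph{ascent}: a sequence $x^0,\dots,x^T$ in which each assignment is a fitter neighbor of the one before, and $x^T$ is a local peak.
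The \emph{length} of this ascent is $T$.
I call a step \emph{steepest} if it goes to a fittest neighbor of the current assignment, with ties broken in any way.
\emph{Greedy} local search takes only steepest steps and so follows a \emph{steepest ascent}.
\emph{Random uphill} local search chooses uniformly among the fitter neighbors and so follows a \emph{random ascent}.

Steepest ascents can be exponentially long \citep{HL88}, and there are constraint graphs of pathwidth three on which every ascent from some assignment is exponentially long \citep{KV26}.
A small vertex cover prevents this.
\citet[Theorem 13]{CJKMV26} showed that, given a cover of size $k$, \emph{some} ascent from each assignment has length at most $2^k(n-k+1)-1$.
\citet[Theorems 4 and 5]{K26} then bounded the length of steepest ascents by $2^{2k}(n-k+1)$, and the expected length of random ascents by $2^kn(n-k)$.

In this paper, I give a simpler proof of Kaznatcheev's two theorems.
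First, I recall how a vertex cover cuts the landscape into $2^k$ linear faces.
Second, I show that a steepest ascent visits each face at most $n-k+1$ times.
Its length is therefore at most $2^k(n-k+1)-1$ (Theorem~\ref{thm:steepest}), so greedy local search attains the bound of Cohen et al.
The same lemma gives the bound on random ascents for $k<n$ (Theorem~\ref{thm:random}).
These proofs use no outside results.
Third, I check a version of Kaznatcheev's lower bound (Example~\ref{ex:lower}), which shows that the new greedy bound has the right order in both $n$ and $k$.

\section{Representing fitness landscapes by linear faces}

Each fitness function has a unique expansion $f(x)=\sum_{S\subseteq V}w(S)\prod_{u\in S}x_u$.
The nonzero terms are the constraints of a Boolean \emph{valued constraint satisfaction problem} (VCSP), and their scopes $S$ are the edges of its constraint hypergraph \citep{KCJ20}.

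\begin{definition}[Vertex cover; \citealp{CJKMV26,K26}]
Let $K\subseteq V$ and $M=V\setminus K$.
The set $K$ is a \emph{vertex cover} if fixing it to any background $z\in\{0,1\}^K$ leaves only unary and nullary constraints, that is,
\[
f(zy)=c^z+\sum_{u\in M}w^z_u\,y_u\qquad\text{for all } y\in\{0,1\}^M .
\]
The \emph{vertex cover number} is the least size of a vertex cover.
\end{definition}

Any $n-1$ variables form a vertex cover, so the vertex cover number is always less than $n$.
Fix a cover $K$ of size $k$, and call the $m=n-k$ variables in $M$ \emph{leaves}.
The assignments with a common background $z$ form a \emph{face}.

While working in one face, I drop the superscript $z$ and write $a(S)=\sum_{u\in S}|w_u|$ for $S\subseteq M$.
Let $U(x)$ be the set of leaves whose flip would increase the fitness of $x$.
Flipping $u\in U(x)$ gains $|w_u|$, and flipping all of $U(x)$ reaches the top of the face.
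So
\begin{equation}\label{eq:gap}
f(x)+a(U(x))=\text{the maximum of $f$ on the face of $x$.}
\end{equation}

\section{Upper bounds from one exchange}

\citet{K26} sorts the weights in each face and compares fitness with their partial sums, using induction to bound the number of leaf flips.
He then counts the flips in $K$ separately, which costs a second factor of $2^k$, and he revisits the partial sums to treat random ascents.
I keep his division into faces, and the rank defined below changes at the same fitness thresholds as his partial sums.
Two things are new.
Defining the rank as the size of a largest set lets one exchange, of the kind familiar from greedy algorithms on matroids \citep{E71}, replace the sorting and the induction.
And the exchange applies to every steepest step, \emph{including one that leaves the face}, so the second count is not needed.

Define the \emph{rank} of $x$, using the weights of its own face, by
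\[
\rank(x)=\max\{\,|S| \;:\; S\subseteq M,\ a(S)\le a(U(x))\,\}\in\{0,1,\dots,m\}.
\]
In words, it is the largest number of leaves whose weights fit into the gap between $x$ and the top of its face.

\begin{lemma}\label{lem:rank}
If an ascent takes a steepest step from $x$, and at any later time visits an assignment $x'$ in the face of $x$, then $\rank(x')<\rank(x)$.
\end{lemma}

\begin{proof}
By \eqref{eq:gap}, $a(U(x))-a(U(x'))=f(x')-f(x)>0$.
Choose $S\subseteq M$ with $|S|=\rank(x')$ and $a(S)\le a(U(x'))$.
Then $a(S)<a(U(x))$, so some $u\in U(x)$ lies outside $S$.
The steepest step from $x$ gained at least as much as flipping $u$ would have, so $|w_u|\le f(x')-f(x)$.
Hence
\[
a(S\cup\{u\})\le a(U(x'))+f(x')-f(x)=a(U(x)),
\]
and $\rank(x)\ge|S|+1$.
\end{proof}

\begin{theorem}\label{thm:steepest}
If a Boolean VCSP on $n$ variables has a vertex cover of size $k$, then every steepest ascent has length at most $2^k(n-k+1)-1$.
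\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rank}, no two assignments of the ascent have both the same face and the same rank.
There are $2^k$ faces and $n-k+1$ ranks.
\end{proof}

In particular, the length is less than $2^{2k}(n-k+1)$.
For random ascents, I use Kaznatcheev's observation that any particular uphill step is chosen with probability at least $1/n$.

\begin{theorem}\label{thm:random}
If a Boolean VCSP on $n$ variables has a vertex cover of size $k<n$, then a random ascent from any assignment has expected length at most $2^kn(n-k)$.
\end{theorem}

\begin{proof}
Fix a face and a rank $r$, and let $N$ count the visits to assignments with this face and rank.
At each such visit, whatever the history, the ascent either ends or takes a steepest step with probability at least $1/n$.
By Lemma~\ref{lem:rank}, no further visit follows a steepest step.
So $\mathbb{E}N\le\sum_{j\ge0}(1-1/n)^j=n$.

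The two extreme ranks are cheaper.
Rank $0$ forces $U(x)=\emptyset$, and rank $m$ forces $a(U(x))=a(M)$.
In either case \eqref{eq:gap} determines $f(x)$, so $N\le1$.
Summing over faces and ranks, the length $T$ satisfies
\[
\mathbb{E}T+1\le 2^k\bigl(n(m-1)+2\bigr).
\]
The right side is at most $2^knm$ when $n\ge2$.
When $n=1$, we have $T\le1=2^knm$.
\end{proof}

\section{A matching lower bound for steepest ascent}

\citet[Example 6]{K26} forces long ascents by running a snake through the cover and blocking every second step of the snake until all the leaves have flipped.
The construction and the bound below are his.
I include them, with a compact choice of weights, to show that Theorem~\ref{thm:steepest} is tight up to a constant.

A \emph{snake} is an induced path in the cube $\{0,1\}^K$.
\citet{W89} proved that for $k\ge2$ the $k$-cube has an induced cycle of length at least $\frac{9}{64}2^k$.
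The cube is bipartite, so this length is an even number $2q$.
Deleting one vertex leaves a snake $z^0,\dots,z^{2q-2}$ with $q\ge\frac{9}{128}2^k$.
For $k\le1$, a single vertex is such a snake, with $q=1$.

\begin{example}\label{ex:lower}
Take $m=n-k\ge1$ leaves, and let $d_j(y)$ be the number of leaves $u$ with $y_u\equiv j\pmod 2$.
Then $d_j+d_{j+1}=m$.
Set
\[
f(zy)=\begin{cases}
j(m+2)-d_j(y) & \text{if } z=z^{2j},\\
j(m+2)+1-2d_j(y) & \text{if } z=z^{2j+1},\\
-m & \text{if $z$ is not on the snake.}
\end{cases}
\]
Each case is affine in $y$, so $K$ is a vertex cover.
Consider any ascent from $z^00^m$, where $d_0=m$.
It starts at fitness $-m$, so it stays on the snake, and a flip in $K$ can only move it one place forward or back.

At $z^{2j}y$, the fitness is at least $j(m+2)-m$, and a move back would lead to fitness at most $j(m+2)-m-1$.
A move forward changes the fitness by $1-d_j(y)$, so it is uphill only when $d_j(y)=0$.
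A leaf flip is uphill exactly when it lowers $d_j$.
An ascent that arrives with $d_j=m$ must therefore flip all $m$ leaves, and then move forward if $j<q-1$.

At $z^{2j+1}y$ with $d_j(y)=0$, a leaf flip loses $2$, a move back loses $1$, and a move forward gains $1$.
So the ascent moves to $z^{2j+2}$, arriving with $d_{j+1}=m$.

Thus all $m$ leaves flip in each of the $q$ backgrounds $z^{2j}$.
Every ascent from $z^00^m$ has length $qm+2(q-1)\ge\frac{9}{128}2^k(n-k)$.
\end{example}

\section{Conclusion}

For Boolean VCSPs on $n$ variables with a vertex cover of size $k<n$, Theorem~\ref{thm:steepest} and Example~\ref{ex:lower} place the worst-case length of a steepest ascent between $\frac{9}{128}2^k(n-k)$ and $2\cdot2^k(n-k)$.
The lower bound holds for all ascents.
So on this class, no strict local search improves on the worst case of greedy by more than a constant factor, even if it is given the cover.
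For random ascents, a factor of order $n$ still separates Theorem~\ref{thm:random} from Example~\ref{ex:lower}.
Is their expected length also linear in $n$ for each fixed $k$?

\end{document}
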